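# Optimal Hölder orders for discretized vector optimization problems on convex and semi-algebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the upper Hölder estimates of Hu and Xue can be improved when the feasible set is replaced by $N$ of its points, chosen without knowledge of the objectives. The feasible set is a compact convex or semi-algebraic subset of $\mathbb R^n$ with nonempty interior. The $m$ objectives are ordered componentwise, have Hölder smoothness $s\in[1,2]$, and satisfy the strong global domination property of order $\beta\ge s$. The known error bound is $O(N^{-1/(\beta n)})$.

Put $\kappa(j)=\beta(j-1)+\beta(n-j+1)/s$ for $j\le n$ and $\kappa(j)=\beta n-s+1$ for $j>n$. We construct discretizations with one-sided error $O(N^{-1/\kappa(m)})$ for the solutions and, when $m\ge2$, $O(N^{-1/\kappa(m-1)})$ for the optimal values. If the domination constant is small enough, no choice of $N$ points has a better worst-case order. We also find the optimal orders for convex problems.

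**MSC:** 49K40; 90C29; 90C31

**Keywords:** vector optimization problem; solution mapping; optimal value mapping; strong domination property; discretization; lower bound

## 1 Introduction

Hölder estimates for solution mappings and optimal value mappings turn an error in the data of an optimization problem into an error in its answer. For scalar problems they follow from growth conditions; see Bonnans and Shapiro [2]. Bednarczuk [3] developed growth conditions for vector problems, and Li and Li [4] used strong convexity. Hu and Xue [1] replaced strong convexity by a strong domination property of order $\beta$. Their perturbed feasible sets need not be convex, so their estimates apply when the feasible set $\Phi\subset\mathbb R^n$ is replaced by a finite subset $P$.

Suppose that the objectives are Lipschitz and that every point of $\Phi$ is within distance $h$ of $P$. The proofs of Theorems 3.1 and 4.1 in [1] show that the discrete solutions and optimal values lie within $O(h^{1/\beta})$ of the exact ones. With $N$ points one can only reach $h\asymp N^{-1/n}$, which gives $O(N^{-1/(\beta n)})$. More recently, Ondes and Hunter [5] obtained Hausdorff bounds $O(\sqrt h)$, hence $O(N^{-1/(2n)})$, in both spaces for two convex quadratic objectives. Žilinskas [6] reduced worst-case optimal search for Lipschitz objectives to covering by balls.

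However, these results judge $P$ by its covering radius alone. For a single smooth function, suitably placed boundary points are known to improve the order; see Still [7]. With several objectives, the points that dominate a given point may form a thin plate of unknown orientation, cut by active constraints. To our knowledge, the best order in this situation has not been determined.

In this paper, we determine it when $\Phi$ is compact, convex or semi-algebraic, and has nonempty interior. There are $m$ componentwise ordered objectives of smoothness $s\in[1,2]$, where $s=1$ means Lipschitz continuity and $s=2$ corresponds to Lipschitz gradients, and $\beta\ge s$. The set $P$ is chosen before the objectives, so adaptive methods are not considered. For a sufficiently small domination constant, the best worst-case excess of the discrete solution set over the exact one has order $N^{-1/\kappa}$, with $\kappa$ as follows.

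| Problems | $m\le n$ | $m>n$ |
|---|---|---|
| General | $\beta(m-1)+\beta(n-m+1)/s$ | $\beta n-s+1$ |
| Convex | $\beta(m-1)+\beta(n-m)/s+1$ | $\beta(n-1)+1$ |

For the optimal values and $m\ge2$, the table holds with $m-1$ in place of $m$. Thus the order obtained from [1] is optimal for general problems exactly when $s=1$, and for convex problems exactly when $s=\beta=1$. For two smooth strongly convex objectives on a convex body with $n\ge2$, the Hausdorff rate $N^{-1/(2n)}$ improves to $N^{-1/(n+1)}$ for solutions and $N^{-1/n}$ for values. Both rates are sharp even for quadratic objectives.

Our main construction samples the $(m-1)$-dimensional faces of a coarse grid finely and projects the samples onto $\Phi$. Projecting a net onto a convex body is the idea of Dudley [8] and of Bronshtein and Ivanov [9], and corresponds to one objective. Unions of anisotropic lattices appear in work on Danzer's problem [10]. The additional step here is to show that a family of proximal subproblems must meet the sampled faces. For this we use the classical duality of cubical skeleta, familiar from the deformation theorem [11].

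Section 2 contains the definitions and three lemmas. Section 3 gives the construction and the matching bounds for solutions. Section 4 treats optimal values and the strongly convex case.

## 2 Preliminaries

All norms are Euclidean, $\mathbb B$ is the closed unit ball, and $t_\pm=\max\{\pm t,0\}$. Inequalities between vectors are componentwise. We write $e(A,B)=\sup_{a\in A}d(a,B)$ and $d_H(A,B)=\max\{e(A,B),e(B,A)\}$.

Throughout, $\Phi\subset\mathbb R^n$ is compact, has nonempty interior, and is convex or semi-algebraic. For $f:\Phi\to\mathbb R^m$ and a nonempty finite set $P\subset\Phi$, consider

$$(\mathrm{VOP})\quad \mathbb R^m_+\text{-}\min f(x)\ \text{ subject to } x\in\Phi,$$

$$(\mathrm{VOP}_P)\quad \mathbb R^m_+\text{-}\min f(x)\ \text{ subject to } x\in P.$$

A feasible point $x$ is a solution if every feasible $z$ with $f(z)\le f(x)$ satisfies $f(z)=f(x)$. It is a weak solution if no feasible $z$ satisfies $f_i(z)<f_i(x)$ for all $i$. Let $S$ be the solution set of (VOP), and let $S(P)\subset WS(P)$ be the solution set and the weak solution set of $(\mathrm{VOP}_P)$. Their images under $f$ are $V$, $V(P)$ and $WV(P)$. Since $P$ is finite, each $p\in P$ admits $z\in S(P)$ with $f(z)\le f(p)$.

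For this ordering cone, Definition 2.3(i) of [1] reads as follows.

**Definition 2.1** (VOP) has the strong global domination property (SGDP) of order $\beta$ with constant $l>0$ if for each $x\in\Phi$ there is $x_0\in S$ such that

$$f_i(x)-f_i(x_0)\ge l\|x-x_0\|^\beta,\qquad i=1,\dots,m.\tag{2.1}$$

**Definition 2.2** The mapping $f$ is $s$-smooth if for each $x\in\Phi$ there are $a_1(x),\dots,a_m(x)\in\mathbb B$ such that

$$|f_i(z)-f_i(x)-\langle a_i(x),z-x\rangle|\le\|z-x\|^s\quad\text{for all } z\in\Phi \text{ and all } i.\tag{2.2}$$

Fix $1\le s\le2$, $\beta\ge s$ and $l>0$. Let $\mathcal F$ be the class of $s$-smooth mappings with SGDP of order $\beta$ and constant $l$. For convex $\Phi$, let $\mathcal F^{\rm co}$ be the subclass with convex components. For integers $j\ge1$ put

$$\kappa(j)=\begin{cases}\beta(j-1)+\beta(n-j+1)/s,& j\le n,\\ \beta n-s+1,& j>n,\end{cases}\qquad \kappa^{\rm co}(j)=\kappa(\min\{j,n\})-\frac\beta s+1.$$

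The pair $(\mathcal F^*,\kappa^*)$ stands for either $(\mathcal F,\kappa)$ or, when $\Phi$ is convex, $(\mathcal F^{\rm co},\kappa^{\rm co})$. The positive constants $c$ and $K$ may change from line to line. Unless stated otherwise, they depend only on $\Phi,m,s,\beta,l$.

**Remark 2.1** (i) The components of an $s$-smooth mapping are Lipschitz with constant $L=1+(\operatorname{diam}\Phi)^{s-1}$. Conversely, a Lipschitz mapping becomes $1$-smooth after multiplication by a positive constant. The same holds for $s>1$ if the derivative is Hölder of order $s-1$ on a ball containing $\Phi$.

(ii) If $\Phi$ is convex and each $f_i$ is continuous and $\sigma$-strongly convex, then SGDP holds with $\beta=2$ and $l=\sigma/2$. Indeed, $z\mapsto\max_i(f_i(z)-f_i(x))$ is $\sigma$-strongly convex and vanishes at $x$. Its unique minimizer $x_0$ lies in $S$, and the minimum is at most $-\frac\sigma2\|x-x_0\|^2$.

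**Example 2.1** Let $f_i(x)=\|x-b_i\|^2$, where $B=\operatorname{conv}\{b_1,\dots,b_m\}\subset\Phi$. The projection $x_0$ of $x$ onto $B$ satisfies (2.1) with $\beta=2$ and $l=1$. Each convex combination $\sum w_ib_i$ is the unique minimizer of $\sum w_if_i$. Hence $S=B$.

**Definition 2.3** A finite set $P\subset A$ is a $(j,\rho,\varepsilon)$-net of $A\subset\mathbb R^n$ if, for all $x\in A$ and $a_1,\dots,a_j\in\mathbb B$, some $p\in P$ satisfies

$$\|p-x\|\le\rho\quad\text{and}\quad\langle a_i,p-x\rangle\le\varepsilon,\quad i=1,\dots,j.$$

The first lemma is the Yomdin–Gromov parametrization theorem. The references give $C^2$ maps on open cubes with bounded first and second derivatives, and these extend to the closed cubes.

**Lemma 2.1** ([12, 13]) *A nonempty compact semi-algebraic set $A$ of dimension at most $\nu$ is the union of the images of finitely many maps $[0,1]^\nu\to A$ with Lipschitz derivatives.*

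**Lemma 2.2** *Let $0\le k<\nu$ and $\rho>0$, and let $\Sigma\subset\mathbb R^\nu$ be the set of points with at least $\nu-k$ coordinates in $\rho\mathbb Z$. Let $\Pi$ be the orthogonal projection onto a subspace $E$ of dimension $\nu-k$, and put $U=E\cap\sqrt\nu\rho\,\mathbb B$. If $y:U\to\mathbb R^\nu$ is continuous and $\Pi y(\xi)-\xi$ is constant, then $y(U)$ meets $\Sigma$.*

*Proof* Suppose not. By compactness, there is $\eta\in(0,\rho/2)$ such that every $y(\xi)$ has at least $k+1$ coordinates at distance at least $\eta$ from $\rho\mathbb Z$. Let $\theta:\mathbb R\to\mathbb R$ be continuous, equal to $(i+\frac12)\rho$ on $[i\rho+\eta,(i+1)\rho-\eta]$ for each integer $i$, and affine on the remaining intervals. Then $|\theta(t)-t|\le\rho/2$.

Apply $\theta$ coordinatewise and set $T(\xi)=\Pi\theta(y(\xi))-\Pi y(0)$. We have $\|T(\xi)-\xi\|\le\sqrt\nu\rho/2$. For $\zeta\in\frac12U$, the map $\xi\mapsto\zeta+\xi-T(\xi)$ therefore sends $U$ into itself. Brouwer's theorem gives $\frac12U\subset T(U)$.

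On the other hand, $\theta(y(\xi))$ has at least $k+1$ coordinates in $\rho(\mathbb Z+\frac12)$. Hence $T(U)$ lies in countably many affine subspaces of dimension at most $\nu-k-1$, a contradiction. □

The last lemma finds an empty box that is aligned with a point of $P$.

**Lemma 2.3** *There is $c_n>0$, depending only on $n$, with the following property. Let $0\le k\le n-1$, $0<R\le1/25$, $0<\tau\le R/2$ and $\varepsilon,\rho\in(0,2R]$. Suppose that $P\subset\mathbb R^n$ meets $\mathbb B$, that $\#P\le N$, and that*

$$N\tau\varepsilon^k\rho^{n-1-k}\le c_n.\tag{2.3}$$

*Then there are $p\in P\cap3\mathbb B$, $r\in[R,2R]$ and Cartesian coordinates $(t,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^{n-1-k}$ in which $p=(r,0,0)$ and $P$ misses*

$$Q=\{-4\tau\le t\le\tau,\ \|u\|\le\varepsilon,\ \|v\|\le\rho\}.$$

*Proof* For every $r\in[R,2R]$,

$$Q-(r,0,0)\subset Z:=\{-4R\le t\le-R/2,\ \|(u,v)\|\le3R\}\subset5R\,\mathbb B.$$

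Suppose first that $D=d(b,P)>25R$ for some $b\in\mathbb B$. Let $p\in P$ be nearest to $b$. Then $D\le2$, so $p\in3\mathbb B$. Direct the $t$-axis from $b$ to $p$ and take $r=R$. For $\zeta\in Z$,

$$\|p+\zeta-b\|^2\le D^2-DR+25R^2<D^2.$$

Thus $P$ misses $Q$.

Otherwise, choose at least $(60R)^{-n}$ points of $\mathbb B$ with mutual distances greater than $60R$. Their nearest points in $P$ lie in $2\mathbb B$ and have mutual distances greater than $10R$. One of them, $p$, therefore satisfies

$$\#\big(P\cap(p+5R\mathbb B)\big)\le(60R)^nN.$$

Choose the orthonormal frame and $r\in[R,2R]$ independently and uniformly, and place the origin so that $p=(r,0,0)$.

For $z\in P$, the coordinate vector $\zeta$ of $z-p$ is uniform on a sphere. The event $z\in Q$ requires $\zeta\in Z$, so the radius must lie in $[R/2,5R]$. Inside $Z$, this sphere is a graph over the $(u,v)$-space with slope at most $6$. Hence the probability that $\zeta\in Z$ and the conditions on $u$ and $v$ hold is at most $K\varepsilon^k\rho^{n-1-k}R^{1-n}$, where $K$ depends only on $n$. Given $\zeta$, the condition on $t$ has probability at most $5\tau/R$. The expectation of $\#(P\cap Q)$ is thus at most $KN\tau\varepsilon^k\rho^{n-1-k}$, which is less than $1$ if $c_n$ is small. □

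## 3 Optimal Hölder orders of the solution mappings for $(\mathrm{VOP}_P)$

In this section, we construct small nets, derive the upper estimate from them, and show that no discretization does better.

**Theorem 3.1** *Let $A\subset\mathbb R^n$ be a nonempty compact convex or semi-algebraic set of dimension at most $\nu$. Let $j\ge1$, $k=\min\{j-1,\nu\}$ and $0<\rho^2\le\varepsilon\le\rho\le1$. Then $A$ has a $(j,\rho,\varepsilon)$-net with at most*

$$K\rho^{k-\nu}\varepsilon^{-k}$$

*points, where $K$ depends only on $A$ and $\nu$. For convex $A$, it depends only on $\nu$ and an upper bound for $\operatorname{diam}A$.*

*Proof* It suffices to construct a $(j,K\rho,K\varepsilon)$-net of this size, because dividing $\rho$ and $\varepsilon$ by the same $K\ge1$ preserves the hypotheses.

Let $A$ be convex. After projecting the vectors $a_i$, we may assume $A\subset\mathbb R^\nu$. If $k=\nu$, a maximal $\varepsilon$-separated subset suffices. So let $k=j-1<\nu$.

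Let $\Gamma$ consist of the points having some $\nu-k$ coordinates in $\rho\mathbb Z$ and the other $k$ in $\varepsilon\mathbb Z$. Every point of the set $\Sigma$ in Lemma 2.2 is within $\sqrt\nu\varepsilon$ of $\Gamma$. With $\pi$ the metric projection onto $A$, define

$$P=\pi\big(\Gamma\cap(A+(1+2\sqrt\nu)\mathbb B)\big).$$

Then $\#P\le K\rho^{k-\nu}\varepsilon^{-k}$.

Fix $x\in A$ and $a_1,\dots,a_j\in\mathbb B$, and put

$$\varphi(z)=\varepsilon\log\Big(\frac1j\sum_{i=1}^j\exp\frac{\langle a_i,z-x\rangle}{\varepsilon}\Big).$$

This function is smooth and convex, $\varphi(x)=0$, its gradient lies in $\operatorname{conv}\{a_1,\dots,a_j\}$, and

$$\max_i\langle a_i,z-x\rangle\le\varphi(z)+\varepsilon\log j.\tag{3.1}$$

For $\alpha\in[0,1]$ and $\xi\in\mathbb R^\nu$, let

$$z(\alpha,\xi)=\operatorname*{argmin}_{z\in A}\Big\{\alpha\varphi(z)+\tfrac12\|z-x-\xi\|^2\Big\}.$$

The minimizer is unique, so it is continuous in $(\alpha,\xi)$ by compactness. As a proximal mapping, it is nonexpansive in $\xi$. Also $z(0,0)=x$. Comparison with the feasible point $x$ gives, for $z=z(\alpha,\xi)$,

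$$\alpha\varphi(z)+\tfrac12\|z-x-\xi\|^2\le\tfrac12\|\xi\|^2.\tag{3.2}$$

Put $\rho_1=\sqrt\nu\rho$. If $\|z(1,0)-x\|\le3\rho_1$, fix $\alpha=1$. Otherwise fix $\alpha\in(0,1)$ with $\|z(\alpha,0)-x\|=3\rho_1$. We claim that

$$\|z(\alpha,\xi)-x\|\le4\rho_1\quad\text{and}\quad\varphi(z(\alpha,\xi))\le\rho_1^2/2\qquad\text{whenever }\|\xi\|\le\rho_1.\tag{3.3}$$

The first inequality follows from nonexpansiveness. If $\alpha=1$, the second follows directly from (3.2). If $\alpha<1$, then $\|z(\alpha,\xi)-x\|\ge2\rho_1$. Hence $\|z(\alpha,\xi)-x-\xi\|\ge\|\xi\|$, and (3.2) gives $\varphi(z(\alpha,\xi))\le0$.

The optimality condition says that

$$z(\alpha,\xi)=\pi(y(\xi)),\qquad y(\xi):=x+\xi-\alpha\nabla\varphi(z(\alpha,\xi)).$$

Choose a subspace $E$ of dimension $\nu-k$ orthogonal to $a_2-a_1,\dots,a_j-a_1$. For $\xi\in E$, we have $\Pi y(\xi)=\xi+\Pi(x-\alpha a_1)$. By Lemma 2.2, $y(\xi)\in\Sigma$ for some $\xi$ with $\|\xi\|\le\rho_1$.

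Choose $y'\in\Gamma$ within $\sqrt\nu\varepsilon$ of $y(\xi)$. Then $\|y'-x\|\le1+2\sqrt\nu$, so $p=\pi(y')$ belongs to $P$. Moreover, $\|p-z(\alpha,\xi)\|\le\sqrt\nu\varepsilon$. From (3.1), (3.3) and $\rho^2\le\varepsilon\le\rho$ we obtain

$$\|p-x\|\le5\sqrt\nu\rho,\qquad\max_i\langle a_i,p-x\rangle\le(\nu/2+\sqrt\nu+\log j)\varepsilon.$$

Since $j\le\nu$, the convex case is proved.

For semi-algebraic $A$, take a $(j,\rho,\varepsilon)$-net of $[0,1]^\nu$ and the union of its images under the maps $\psi$ of Lemma 2.1. Let $K$ bound the derivatives of these maps and their Lipschitz constants. Given $x=\psi(x')$, apply the net property at $x'$ to the vectors $D\psi(x')^Ta_i/K$. The resulting point $p'$ satisfies $\|\psi(p')-x\|\le K\rho$ and

$$\langle a_i,\psi(p')-x\rangle\le K\varepsilon+K\rho^2\le2K\varepsilon.\qquad\square$$

**Lemma 3.1** *Let $1\le j\le m$ and $0<r\le1$. There is $P\subset\Phi$ with $\#P\le Kr^{-\kappa^*(j)}$ and the following property. Suppose that $f\in\mathcal F^*$, that $x,x_0\in\Phi$ satisfy (2.1) and $\|x-x_0\|\ge r$, and that $I$ is a set of $j$ indices. Then some $p\in P$ satisfies $f_i(p)<f_i(x)$ for every $i\in I$, and also for every $i$ with $f_i(x)-f_i(x_0)\ge Lr$.*

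*Proof* Put $\rho=\min\{1/3,l/5\}\,r^{\beta/s}$. Then $\rho<r/2$ and $2\rho^s<lr^\beta/2$. Write $\delta_i=f_i(x)-f_i(x_0)$, and let $G(h)$ be the set of points with some coordinate in $h\mathbb Z$.

We shall choose a set $W\subset\Phi$, independent of $f$, $x$ and $x_0$, that contains a point $x'$ with

$$f_i(x')\le f_i(x)-\delta_i/2\quad\text{for all } i.\tag{3.4}$$

The set $P$ will be a $(j,\rho,\rho^s)$-net of $W$.

*Case 1: the class $\mathcal F$, with $j\le n$.* Take $W=\Phi$ and $x'=x_0$. Theorem 3.1 gives

$$\#P\le K\rho^{-(n-j+1)-s(j-1)}\le Kr^{-\kappa(j)}.$$

*Case 2: the class $\mathcal F^{\rm co}$.* Take $W=\Phi\cap G(r/(2\sqrt n))$. The segment from $x_0$ to $(x+x_0)/2$ has length at least $r/2$, so it meets $W$. Convexity gives (3.4) on this segment.

The set $W$ is a union of at most $K/r$ convex sets of dimension at most $n-1$. Apply Theorem 3.1 to each of them. With $k=\min\{j,n\}-1$, we get

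$$\#P\le Kr^{-1}\rho^{-(n-1-k)-sk}\le Kr^{-\kappa^{\rm co}(j)}.$$

*Case 3: the class $\mathcal F$, with $j>n$.* Put $\tau=\min\{1,l/4\}\,r^{\beta-s+1}$ and

$$W=\partial\Phi\cup\big(\Phi\cap G(\tau/\sqrt n)\big).$$

Let $D=\|x-x_0\|$ and $w=(x_0-x)/D$. The segment from $x_0$ to $x_0+\tau w$ either stays in $\Phi$ and meets $G(\tau/\sqrt n)$, or meets $\partial\Phi$. So it contains a point $x'\in W$.

Since $\delta_i\ge0$, (2.2) gives $\langle a_i(x_0),w\rangle\le D^{s-1}$. As $\tau\le r\le D$,

$$f_i(x')-f_i(x_0)\le\tau D^{s-1}+\tau^s\le2\tau D^{s-1}\le lD^\beta/2\le\delta_i/2.$$

This is (3.4).

The boundary $\partial\Phi$ is a finite union of Lipschitz images of $[0,1]^{n-1}$. For convex $\Phi$, project the boundary of a surrounding cube. For semi-algebraic $\Phi$, use Lemma 2.1. Hence a maximal $\rho^s$-separated subset $P$ of $W$ has at most $K\tau^{-1}\rho^{-s(n-1)}\le Kr^{-\kappa(j)}$ points, and it is a $(j,\rho,\rho^s)$-net.

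In all three cases, apply the net property at $x'$ to the vectors $a_i(x')$, $i\in I$. For $i\in I$, (2.2) and (3.4) give

$$f_i(p)\le f_i(x)-lr^\beta/2+2\rho^s<f_i(x).$$

If $\delta_i\ge Lr$, then $f_i(p)\le f_i(x)-Lr/2+L\rho<f_i(x)$. □

**Theorem 3.2** *For every $N\ge1$ there is a nonempty $P_N\subset\Phi$ with $\#P_N\le N$ such that, for every $f\in\mathcal F^*$ and every finite $P$ with $P_N\subset P\subset\Phi$,*

$$e\big(WS(P),S\big)\le KN^{-1/\kappa^*(m)}.$$

*Proof* For bounded $N$, any single point suffices. For large $N$, take the set of Lemma 3.1 with $j=m$ and $r=(K/N)^{1/\kappa^*(m)}\le1$. Let $x\in WS(P)$, and let $x_0\in S$ satisfy (2.1). If $\|x-x_0\|\ge r$, the lemma gives a point of $P$ that is strictly better than $x$ in every objective, which is impossible. Hence $d(x,S)<r$. □

**Theorem 3.3** *There are $l_0,c>0$, depending only on $\Phi,m,s,\beta$, such that the following holds when $l\le l_0$. For every nonempty $P\subset\Phi$ with $\#P\le N$, some $f\in\mathcal F^*$ satisfies*

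$$e\big(S(P),S\big)\ge cN^{-1/\kappa^*(m)}.$$

*Proof* Translating and dilating $\Phi$, and multiplying $f$ by a positive number, change only the constants. We may therefore assume $6\mathbb B\subset\Phi$, and it suffices to construct examples whose smoothness and domination constants are independent of $P$ and $N$. An example with fewer than $m$ objectives is completed by repeating one of them.

If $P$ misses $\mathbb B$, take $f_i(x)=\|x\|^s$ for all $i$. Then $e(S(P),S)\ge1$ and $e(V(P),V)\ge1$. Assume from now on that $P$ meets $\mathbb B$.

*Step 1: a family of problems.* Consider Cartesian coordinates $(t,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^{n-1-k}$ whose origin lies in $4\mathbb B$. Let $\Delta\subset\mathbb R^k$ be a regular simplex with centre $0$ and circumradius $1$, with barycentric coordinates $\lambda_0(u),\dots,\lambda_k(u)$. For $k=0$, the variable $u$ is absent and $\lambda_0=1$.

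The linear functions $\lambda_i(u)-\lambda_i(0)$ sum to zero and vanish together only at $u=0$. By convexity of $t_+^s$, there is thus $c_0\in(0,1]$ with

$$\max_i\big(\lambda_i(u)_+^s-\lambda_i(0)^s\big)\ge c_0\|u\|.\tag{3.5}$$

Suppose that $g=(g_1,\dots,g_q):\mathbb R\to\mathbb R^q$, an interval $J\subset[-1,0]$ and a map $t\mapsto t_0\in J$ satisfy the following conditions:

(a) $g_i(t)-g_i(t_0)\ge c|t-t_0|^\beta$ for all $i$ and all $|t|\le\operatorname{diam}\Phi$;

(b) if $t,t'\in J$ and $g(t')\le g(t)$, then $t'=t$.

Put $\Psi(u,v)=\sum_i\lambda_i(u)_-^s+\|v\|^s$. Let $f$ have the $k+q$ components

$$\lambda_i(u)_+^s+g_1(t)+\Psi(u,v)\quad(0\le i\le k),\qquad g_i(t)+\Psi(u,v)\quad(2\le i\le q).\tag{3.6}$$

We claim that $S$ equals $S^\circ:=J\times\Delta\times\{0\}\subset\Phi$, and that SGDP of order $\beta$ holds with a uniform constant.

Given $x=(t,u,v)\in\Phi$, let $u_0\in\Delta$ have barycentric coordinates proportional to the numbers $\lambda_i(u)_+$. Their sum is at least $1$, so $\lambda_i(u_0)\le\lambda_i(u)_+$. Also

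$$\|u-u_0\|\le\sum_i|\lambda_i(u)-\lambda_i(u_0)|=2\sum_i\lambda_i(u)_-.$$

Put $x_0=(t_0,u_0,0)$. Since $s\le\beta$ and $\Phi$ is bounded, each component of $f(x)-f(x_0)$ is at least

$$c|t-t_0|^\beta+\Psi(u,v)\ge c'\|x-x_0\|^\beta$$

with a uniform $c'>0$. In particular, every point outside $S^\circ$ is strictly dominated by a point of $S^\circ$.

Now let $x,x'\in S^\circ$ with $f(x')\le f(x)$. Some $i$ satisfies $\lambda_i(u')\ge\lambda_i(u)$, so $g_1(t')\le g_1(t)$. The last $q-1$ components give $g(t')\le g(t)$, and (b) gives $t'=t$. Then $\lambda_i(u')\le\lambda_i(u)$ for all $i$, so $u'=u$. This proves the claim.

In the next two steps, put $\eta=2^{-\beta-s}c_0$ and $R=c_1N^{-1/\kappa^*(m)}$, with $c_1>0$ small. We apply Lemma 2.3 with $\varepsilon=R^\beta$ and $\rho=R^{\beta/s}$. In each case $k$ and $\tau$ will satisfy $\tau\varepsilon^k\rho^{n-1-k}=R^{\kappa^*(m)}/2$, so (2.3) holds. For the point $p$ of that lemma, we shall arrange that

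$$z=(t,u,v)\in P,\quad f(z)\le f(p)\quad\Longrightarrow\quad t\ge R/4.\tag{3.7}$$

Some $z\in S(P)$ satisfies $f(z)\le f(p)$, while $S\subset\{t\le0\}$. So (3.7) will finish the proof.

*Step 2: the class $\mathcal F$ with $m\le n$, and the class $\mathcal F^{\rm co}$.* Let $k=\min\{m,n\}-1$. For $\mathcal F$, take $\tau=R^{\beta/s}/2$ and a fixed smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. For $\mathcal F^{\rm co}$, take $\tau=R/2$ and $\chi\equiv0$. In the coordinates of Lemma 2.3, use (3.6) with $q=1$, $J=\{0\}$ and

$$g_1(t)=t_-^s+\eta t_+^\beta+\chi(t/r)t_+^s.$$

Conditions (a) and (b) hold.

The last term equals $r^s\chi_1(t/r)$, where $\chi_1(t)=\chi(t)t_+^s$ has compact support. This scaling preserves the Lipschitz constant when $s=1$, and the Hölder constant of order $s-1$ of the derivative when $s>1$. So the smoothness constants are uniform. If $\chi\equiv0$, all components of $f$ are convex.

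Let $z\in P$ with $f(z)\le f(p)$. By (3.5),

$$c_0\|u\|+\|v\|^s+g_1(t)\le g_1(r)=\eta r^\beta\le c_0\big(R^{\beta/s}/2\big)^s.$$

Hence $\|u\|\le\varepsilon$, $\|v\|\le\rho$ and $t\ge-\tau$. Suppose that $t\le R/2$. For $\mathcal F^{\rm co}$, this says $t\le\tau$. For $\mathcal F$, it gives $g_1(t)\ge t_+^s$, and again $t\le\tau$. Thus $z\in Q$, which is impossible. This proves (3.7).

*Step 3: the class $\mathcal F$ with $m>n$.* Take $k=n-1$ and $\tau=R^{\beta-s+1}/2$, so that $v$ is absent. Move the origin given by Lemma 2.3 to the point $(r/2,0)$. Now $p=(r/2,0)$, and $P$ misses

$$\{|t+r/2|\le\tau,\ \|u\|\le\varepsilon\}.\tag{3.8}$$

Fix an even function $\omega$, of class $C^2$ away from $0$, that equals $|t|^s$ on $[-\frac12,\frac12]$, increases strictly on $[0,1]$, and is constant on $[1,\infty)$. Use (3.6) with

$$J=[-1,0],\qquad g_1=\omega+\eta\,d(\cdot,J)^\beta,\qquad g_2=-\omega+\eta\,d(\cdot,J)^\beta.$$

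This gives $n+1\le m$ objectives with uniform smoothness constants. For $t_0=-\min\{|t|,1\}$, we have $\omega(t_0)=\omega(t)$ and $|t-t_0|\le2d(t,J)$, which gives (a). Condition (b) holds because $\omega$ is injective on $J$.

Let $z\in P$ with $f(z)\le f(p)$, and put $\varepsilon_0=\eta(r/2)^\beta$. The first $n$ objectives and the last one give, respectively,

$$c_0\|u\|+\omega(t)\le(r/2)^s+\varepsilon_0,\qquad\omega(t)\ge(r/2)^s-\varepsilon_0.$$

Thus $\|u\|\le2\varepsilon_0/c_0\le\varepsilon$. Moreover, $\omega(t)\le2R^s<2^{-s}$, so $\omega(t)=|t|^s$. The inequality $|a^s-b^s|\ge b^{s-1}|a-b|$ for $a\ge0$ and $b>0$ now yields

$$\big||t|-r/2\big|\le\eta(r/2)^{\beta-s+1}\le\min\{\tau,r/4\}.$$

If $t<0$, then $z$ lies in (3.8), which is impossible. Hence $t\ge r/4\ge R/4$, and (3.7) holds. □

**Remark 3.1** In the parametric language of [1], let $\Phi(0)=\Phi$, and let $\Phi(\mu)\subset\Phi$ have at most $\mu^{-n}$ points for $0<\mu\le1$. For $l\le l_0$, the largest upper Hölder order of the solution mapping at $\mu=0$ that can be achieved uniformly over $\mathcal F^*$ is $n/\kappa^*(m)$. The covering radius alone gives $1/\beta$.

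**Remark 3.2** For nonconvex sets, the constant in Theorem 3.1 cannot depend only on the dimension and the diameter. Let $A$ consist of about $\rho^{-n}$ spheres of radius $\rho$ in the unit cube, with mutual distances greater than $\rho$. Take $a_1=-a_2$ to be a unit normal at $x\in A$. A $(2,\rho,\rho^2)$-net must then contain a point within $\sqrt2\rho^{3/2}$ of $x$. It therefore has at least $c\rho^{-(3n-1)/2}$ points, which is of larger order than $\rho^{-n-1}$ when $n\ge4$. We do not know whether Theorem 3.2 holds for $\mathcal F$ on every compact set $\Phi$.

## 4 Optimal Hölder orders of the optimal value mappings for $(\mathrm{VOP}_P)$

In this section $m\ge2$. A value far from $V$ leaves a large margin in at least one objective, so the net only has to control the other $m-1$.

**Theorem 4.1** *For every $N\ge1$ there is a nonempty $P_N'\subset\Phi$ with $\#P_N'\le N$ such that, for every $f\in\mathcal F^*$ and every finite $P$ with $P_N'\subset P\subset\Phi$,*

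$$e\big(WV(P),V\big)\le KN^{-1/\kappa^*(m-1)}.$$

*Proof* We may assume that $N$ is large. Take the set of Lemma 3.1 with $j=m-1$ and $r=(K/N)^{1/\kappa^*(m-1)}$. Let $x\in WS(P)$, and let $x_0\in S$ satisfy (2.1).

Suppose that $f_i(x)-f_i(x_0)\ge Lr$ for some $i$. Then $\|x-x_0\|\ge r$. The lemma, with $I$ the set of the other indices, gives a point of $P$ that is strictly better than $x$ in every objective, which is impossible. Hence all components of $f(x)-f(x_0)$ lie in $[0,Lr)$, and $d(f(x),V)\le\sqrt m\,Lr$. □

**Theorem 4.2** *There are $l_0,c>0$, depending only on $\Phi,m,s,\beta$, such that the following holds when $l\le l_0$. For every nonempty $P\subset\Phi$ with $\#P\le N$, some $f\in\mathcal F^*$ satisfies*

$$e\big(V(P),V\big)\ge cN^{-1/\kappa^*(m-1)}.$$

*Proof* Normalize $\Phi$ as in the proof of Theorem 3.3, where the case $P\cap\mathbb B=\emptyset$ was settled. Otherwise, run Step 2 or Step 3 of that proof with $m-1$ in place of $m$, and append the convex function

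$$g_{q+1}(t)=|t+1|^s$$

to $g$. In Step 2, replace $J$ by $[-1,0]$ and let $t_0$ be the projection of $t$ onto $J$. In Step 3, keep $J$ and $t_0$.

We check (a) and (b). For $t\in J$ we have $t_0=t$. For $t<-1$, we have $g_{q+1}(t)-g_{q+1}(t_0)=|t-t_0|^s$. For $t>0$,

$$g_{q+1}(t)-g_{q+1}(t_0)\ge(1+t)^s-1\ge t^s\ge\big(|t-t_0|/2\big)^s.$$

In Step 3, nothing else has changed. In Step 2, the difference $g_1(t)-g_1(t_0)$ is at least $\eta t^\beta$ for $t>0$, and it equals $|t|^s-1\ge|t+1|^s$ for $t<-1$. Condition (b) holds there because $g_1$ decreases strictly and $g_2$ increases strictly on $J$.

By Step 1, the enlarged problem has SGDP with a uniform constant, and $S=[-1,0]\times\Delta\times\{0\}$. It has at most $m$ objectives. The earlier objectives are unchanged, so (3.7) still gives $z\in S(P)$ with $t\ge R/4$. The new objective is at least $1+R/4$ at $z$ and at most $1$ on $S$. Hence $d(f(z),V)\ge R/4$, where $R=c_1N^{-1/\kappa^*(m-1)}$. □

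For smooth strongly convex problems, the estimates hold in the Hausdorff distance, and further smoothness cannot improve them.

**Theorem 4.3** *Let $\Phi$ be convex, let $\sigma>0$, and put*

$$\kappa_S=n+\min\{m,n\}-1,\qquad\kappa_V=n+\min\{m-1,n\}-1.$$

*The following statements hold with constants depending only on $\Phi,m,\sigma$.*

(i) *For every $N\ge1$ there is $P\subset\Phi$ with $\#P\le N$ such that, for every $2$-smooth $f$ with $\sigma$-strongly convex components,*

$$d_H\big(S(P),S\big)\le KN^{-1/\kappa_S},\qquad d_H\big(V(P),V\big)\le KN^{-1/\kappa_V}.$$

(ii) *For every nonempty $P\subset\Phi$ with $\#P\le N$, some problem of Example 2.1 satisfies $e(S(P),S)\ge cN^{-1/\kappa_S}$, and some such problem satisfies $e(V(P),V)\ge cN^{-1/\kappa_V}$.*

*Proof* (i) Take $s=\beta=2$ and $l=\sigma/2$. Then $\kappa_S=\kappa^{\rm co}(m)$, $\kappa_V=\kappa^{\rm co}(m-1)$, and $f\in\mathcal F^{\rm co}$ by Remark 2.1(ii). We may assume that $N$ is large. Let $P$ be the union of three sets with at most $N/3$ points each: those of Theorems 3.2 and 4.1, and a $(1,\rho,\rho^2)$-net of $\Phi$ with $\rho\le KN^{-1/n}$. It remains to estimate $e(S,S(P))$ and $e(V,V(P))$.

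By convex separation, each $x_0\in S$ minimizes some convex combination $f_w=\sum w_if_i$ on $\Phi$. The third set contains $p$ with $f_w(p)\le f_w(x_0)+2\rho^2$. Choose $z\in S(P)$ with $f(z)\le f(p)$. Then

$$\tfrac\sigma2\|z-x_0\|^2\le f_w(z)-f_w(x_0)\le2\rho^2.$$

Both remaining excesses are therefore at most $KN^{-1/n}$. This suffices because $\kappa_S\ge\kappa_V\ge n$.

(ii) As before, assume that $6\mathbb B\subset\Phi$ and that $P$ meets $\mathbb B$. Let $k=\kappa_S-n$ for the first assertion and $k=\kappa_V-n$ for the second. Let $u_0,\dots,u_k$ be the vertices of the simplex $\Delta$ in Step 1 of the proof of Theorem 3.3. There is $c_2>0$ with $\max_i\langle-u_i,u\rangle\ge c_2\|u\|$.

Apply Lemma 2.3 with

$$R=c_1N^{-1/(n+k)},\qquad\tau=R/2,\qquad\rho=2R,\qquad\varepsilon=2R^2/c_2,$$

where $c_1$ is small. As objectives take the squared distances to the points $(0,u_i,0)$. For the second assertion, add the squared distance to $(-1,0,0)$. Repeat an objective if there are fewer than $m$.

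Choose $z=(t,u,v)\in S(P)$ with $f(z)\le f(p)$. The first $k+1$ inequalities give

$$t^2+\|u\|^2+\|v\|^2+2c_2\|u\|\le r^2\le4R^2.$$

So $t\ge-4\tau$, $\|u\|\le\varepsilon$ and $\|v\|\le\rho$. As $z\notin Q$, we have $t>R/2$. By Example 2.1, $S\subset\{t\le0\}$, which proves the first assertion.

For the second, the added objective minus the mean of the first $k+1$ objectives equals $2t$ plus a constant. This is a linear functional of $f$ with norm at most $\sqrt2$. Hence $d(f(z),V)\ge R/\sqrt2$. □
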